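\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\perc}{\mathrm{perc}}
\newcommand{\BSC}{\mathsf{BSC}}
\newcommand{\etaKL}{\eta_{\rm KL}}
\newcommand{\eqdef}{\triangleq}

\title{Strong data-processing inequalities for noisy Boolean circuits\\ beyond the percolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyanskiy and Wu bounded the contraction coefficient of a Bayesian network by a site percolation probability. For
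circuits of $k$-input Boolean gates whose outputs are flipped independently with probability $\delta$, this recovers the
theorem of Evans and Schulman: information decays exponentially with distance if $k(1-2\delta)^2<1$. We show that for every
$k\ge2$ exponential decay persists strictly beyond this threshold. The circuit may be any finite directed acyclic graph,
with no assumption on layering or fan-out. Consequently, the Evans--Schulman bound on the tolerable noise in von Neumann's
model is not tight for any $k\ge 2$. The gain is small: the bound drops from $0.1464$ to $0.143$ for $k=2$, from $0.2113$ to
$0.211$ for $k=3$, and by $2^{-O(k)}$ in general.

The proof uses unbiased estimates of bounded second moment, which allow variance saved at one gate to be spent at
another. We also show that in every network with binary non-source nodes, the percolation probability bounds the
contraction of one minus the squared Bhattacharyya coefficient. For such networks this strengthens the Polyanskiy--Wu
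inequality, and it is exact for binary symmetric channels both in series and in parallel.
\end{abstract}

\tableofcontents

\section{Introduction}

A signal fades when it passes through a noisy gate, and it may be restored when a gate combines several copies of it.
The study of this competition goes back to von Neumann~\cite{vN56}. A convenient measure of the fading is the contraction
coefficient of a channel $K$,
\[
\etaKL(K)\eqdef\sup_{P,Q:\ 0<D(P\|Q)<\infty}\frac{D(K\circ P\|K\circ Q)}{D(P\|Q)}\,.
\]
It is also the best constant in the strong data-processing inequality $I(U;Y)\le\eta\, I(U;X)$ for Markov chains
$U\to X\to Y$ with $P_{Y|X}=K$.

Consider a Bayesian network with source $X$, and let $\eta_v$ be the contraction coefficient of the kernel at node $v$.
Keep each node $v$ independently with probability $\eta_v$, and let $\perc(V)$ be the probability that a directed path of
kept nodes joins $X$ to the set $V$. Polyanskiy and Wu~\cite[Theorem 5]{PW17}, building on Evans and
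Schulman~\cite{ES99}, proved that
\begin{equation}\label{eq:pw}
\etaKL(P_{V|X})\le\perc(V)\,.
\end{equation}
If each node is a Boolean function of at most $k$ parents followed by a binary symmetric channel $\BSC(\delta)$, then
$\eta_v\le(1-2\delta)^2$. The right-hand side of~\eqref{eq:pw} then decays exponentially in the distance from $X$ to $V$
provided that
\begin{equation}\label{eq:es}
\delta>\delta_{\rm ES}(k)\eqdef\frac12-\frac1{2\sqrt k}\,.
\end{equation}
For $\delta<\delta_{\rm ES}(k)$, percolation on the $k$-ary tree is supercritical and~\eqref{eq:pw} gives no decay.

Our main result, Theorem~\ref{th:main}, is that for each $k\ge2$ exponential decay holds in all such circuits at a noise
level strictly below $\delta_{\rm ES}(k)$.

\paragraph{Earlier work}
Pippenger~\cite{Pip88} proved that formulas, that is, circuits whose graph is a tree, cannot compute reliably when
$\delta>\frac12-\frac1{2k}$. Feder~\cite{Fed89} extended this to circuits, and Evans and Schulman~\cite{ES99} improved the
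condition to~\eqref{eq:es}. For formulas the exact threshold was found by Hajek and Weller~\cite{HW91} for $k=3$, by Evans
and Schulman~\cite{ES03} for odd $k$, and by Evans and Pippenger~\cite{EP98} and Unger~\cite{Ung08} for $k=2$. Unger
conjectured that his threshold is also valid for circuits.

The formula thresholds lie below $\delta_{\rm ES}(k)$, because a gate loses information when it reduces $k$ bits to one.
Related losses were established for bounded-memory reconstruction on trees~\cite{JKLM19} and for random layered graphs
with majority gates and noisy edges~\cite{MMP20}. Those proofs use conditional independence of the inputs of a gate. In a
general circuit the inputs may share ancestors, and one input may be an ancestor of another. To our knowledge
\eqref{eq:es} has remained the best bound in this case, cf.~\cite[Table 1]{SWH20}. Inequality~\eqref{eq:pw} has been
carried over to undirected models~\cite{PW20}, Doeblin coefficients~\cite{MS23} and quantum channels~\cite{HGNW26}, but
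these extensions do not move the threshold.

\paragraph{Organization}
Section~\ref{sec:main} states the main theorem and its consequence for computation. Section~\ref{sec:est} reduces it to
the design of a random exploration of the circuit. The exploration is constructed in Section~\ref{sec:small} for $k=2,3$
and in Section~\ref{sec:large} for $k\ge4$. Section~\ref{sec:bhat}, which is independent of the others,
strengthens~\eqref{eq:pw} for all networks with binary non-source nodes.

\paragraph{Notation}
All graphs and alphabets are finite. Bits take values in $\{\pm1\}$. The set of parents of $v$ is $\pa(v)$, and $P_{V|X}$
is the channel from $X$ to $Y_V=(Y_v)_{v\in V}$. We fix a topological order in which $X$ comes first; ``earlier'' and
``last'' refer to this order. Throughout,
\[
\theta\eqdef1-2\delta,\qquad p\eqdef\theta^2 .
\]

\section{Contraction in networks with two-sided noise}\label{sec:main}

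\begin{definition}
A \emph{$(k,\delta)$-network} is a Bayesian network with a parentless source $X$, on any finite alphabet, in which every
other node $v$ is binary, has at most $k$ parents, and satisfies
\[
\delta\le\PP[Y_v=1\mid Y_{\pa(v)}=y]\le1-\delta\qquad\text{for all }y.
\]
We write $d(V)$ for the number of edges on a shortest directed path from $X$ to $V$.
\end{definition}

A circuit of fan-in at most $k$, whose gates fail independently with probabilities in $[\delta,\frac12]$, is a
$(k,\delta)$-network.

\begin{theorem}\label{th:main}
For every $k\ge2$ there are $\delta_k<\delta_{\rm ES}(k)$ and $r_k>1$ such that, in every $(k,\delta_k)$-network and for
every set $V$ of non-source nodes,
\begin{equation}\label{eq:main}
\etaKL(P_{V|X})\le4|V|\,r_k^{\,1-d(V)}\,.
\end{equation}
One may take $\delta_2=0.143$, $\delta_3=0.211$ and $r_2=r_3=1.0001$. For $k\ge4$ one may take
$k(1-2\delta_k)^2=r_k=1+\epsilon$, where $\epsilon=2^{-O(k)}$ is given in~\eqref{eq:const}.
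\end{theorem}

\begin{corollary}\label{cor:comp}
Suppose that a circuit of fan-in at most $k$, whose gates fail independently with probability
$\delta\in[\delta_k,\frac12]$, computes a Boolean function with error probability at most $\frac12-\alpha$ on every input,
where $\alpha>0$. Then the function depends on at most $k\,\alpha^{-2\log k/\log r_k}$ variables.
\end{corollary}

\begin{proof}
Let the function depend on $n\ge2$ variables. At most $k^j$ inputs lie within distance $j$ of the output, so one of these
variables is at distance $d\ge\log_kn$. Call it $X$, and fix the others so that the function still depends on $X$. The two
output laws are at total variation distance at least $2\alpha$. Comparing a point mass with the uniform input shows that
the $\chi^2$-contraction coefficient is at least $4\alpha^2$. This coefficient equals
$\etaKL$~\cite[Theorem 3]{PW17}. Hence $\alpha^2\le r_k^{1-d}$, and the claim follows from $n\le k^d$.
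\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Fan-in & Formulas (exact) & Circuits: Corollary~\ref{cor:comp} & Circuits: \cite{ES99,PW17}\\ \hline
$2$ & $0.0885\ldots$ & $0.143$ & $0.1464\ldots$\\
$3$ & $1/6$ & $0.211$ & $0.2113\ldots$
\end{tabular}
\caption{Noise levels above which reliable computation is impossible.}\label{tab:comp}
\end{table}

\begin{remark}
No bound that uses only the graph and the numbers $\eta_v$ can give Theorem~\ref{th:main}. Indeed, let each node compute
the OR of its parents and then be reset to ``false'' with probability $1-\eta$. Then $\eta_v=\eta$, and the channel from a
binary source to any node $v$ is a Z-channel with contraction coefficient exactly $\perc(\{v\})$. Thus it matters that the
noise acts in both directions.
\end{remark}

\begin{remark}
As Table~\ref{tab:comp} shows, most of the gap to the formula threshold remains, and we do not settle Unger's conjecture.
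For large odd $k$ the formula threshold satisfies $k(1-2\delta)^2\to\pi/2$~\cite{ES03}. Our $\epsilon$ tends to zero, so we
obtain no constant-factor improvement in that limit.
\end{remark}

\section{Contraction via unbiased estimates}\label{sec:est}

\subsection{A criterion for a single channel}

The following lemma is a variant of the Cauchy--Schwarz argument behind the decision-tree inequalities of O'Donnell and
Servedio~\cite{OS07} and of Schramm and Steif~\cite{SS10}.

\begin{lemma}\label{lem:est}
Let $K=P_{Y|X}$. Suppose that for every real function $\phi$ of $Y$ there is a random function $\hat\phi$ of $x$ such that
\[
\EE[\hat\phi(x)]=\EE[\phi(Y)|X=x],\qquad \EE[\hat\phi(x)^2]\le\EE[\phi(Y)^2|X=x]\qquad\text{for all }x,
\]
and $\hat\phi$ is non-constant with probability at most $\rho$. Then $\etaKL(K)\le\rho$.
\end{lemma}

\begin{proof}
Take $P\ll Q$. Put $c=\chi^2(K\circ P\|K\circ Q)$ and $\phi=\frac{d(K\circ P)}{d(K\circ Q)}-1$, so that
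$c=\EE_{K\circ Q}[\phi^2]=\EE_{K\circ P}[\phi]-\EE_{K\circ Q}[\phi]$. Let $N$ be the event that $\hat\phi$ is non-constant.
Two applications of Cauchy--Schwarz give
\[
c=\EE\Big[\mathbf 1_N\sum_x(P(x)-Q(x))\hat\phi(x)\Big]
\le\sqrt{\chi^2(P\|Q)}\;\EE\big[\mathbf 1_N\|\hat\phi\|_{L^2(Q)}\big]\le\sqrt{\chi^2(P\|Q)\,\rho\,c}\,.
\]
So the $\chi^2$-contraction coefficient is at most $\rho$. It equals $\etaKL(K)$ by~\cite{AG76}; see
also~\cite[Theorem 3]{PW17}.
\end{proof}

\subsection{Exploring a circuit from its outputs}

A binary-output kernel with entries in $[\delta,1-\delta]$ is a random Boolean function followed by $\BSC(\delta)$. Since
$\etaKL$ is convex in the channel, it suffices to prove Theorem~\ref{th:main} for circuits
\[
Y_v=N_v\,f_v(Y_{\pa(v)}),
\]
where the $f_v$ are deterministic and the $N_v$ are independent signs of mean $\theta$. We may also assume that $f_v$
depends on each of its arguments, since deleting an edge does not decrease $d(V)$.

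We construct $\hat\phi$ by rewriting $\phi(Y_V)$ at random in terms of earlier and earlier nodes. A \emph{state} of this
process consists of:
\begin{itemize}
\item a circuit, which is the original one except that some nodes may have been made noiseless;
\item a set of non-source nodes, called \emph{wires}, partitioned into \emph{free} wires and disjoint \emph{cells};
\item for each cell $c$, real functions $F_c$ and $R_c\ge0$ of the values of its wires;
\item a function $\Psi$ of the free wires and of one real variable $t_c$ per cell, affine in each $t_c$ separately.
\end{itemize}
The state represents the random variable $T$ obtained from $\Psi$ by substituting $t_c=F_c+\zeta_c\sqrt{R_c}$ and
evaluating on the circuit. Here the $\zeta_c$ are independent uniform signs. Thus $R_c$ records variance that has been
saved and may be spent later. Initially the wires are the nodes of $V$, all free, and $\Psi=\phi$.

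A random change of state is \emph{fair} if, for every $x$ and on average over the change, it preserves $\EE[T|X=x]$ and
does not increase $\EE[T^2|X=x]$. When a wire $w$ is singled out, we write each function $H$ as $H_0+y_wH_1$, with $H_0,H_1$
not involving $y_w$. We put
\[
z\eqdef f_w(y_{\pa(w)}),\qquad \EE_z[H]\eqdef H_0+\theta zH_1 ,
\]
so that $\EE_z$ averages over the noise at $w$.

\begin{lemma}\label{lem:moves}
The following changes are fair. In (iv) and (v), $w$ is the last wire, $X\notin\pa(w)$, and $w$ ceases to be a wire.
\begin{enumerate}[(i)]
\item \emph{Releasing a cell.} Substitute $t_c=F_c$ and declare the wires of the cell free. Those on which $F_c$ does not
depend may be deleted instead.
\item \emph{Thinning with parameter $b\ge0$.} Suppose that a cell has wires $J\sqcup S$, with $F=A(y_J)+m(y_J)h(y_S)$ and
$R\ge bm^2h^2$. With probability $\frac1{1+b}$ replace $h$ by $(1+b)h$. Otherwise replace $h$ by $0$ and delete $S$. Then
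release the cell.
\item \emph{Freezing a noisy wire.} With probabilities $\theta,\delta,\delta$ respectively, replace the node by a noiseless
node with the same function, by the constant $+1$, or by the constant $-1$. A constant is a noiseless node without parents.
\item \emph{Peeling a free wire at rate $q\in[p,1]$.} With probability $1-q$ ($w$ is \emph{closed}) replace $\Psi$ by
$\Psi_0$. With probability $q$ ($w$ is \emph{open}) replace it by $\Psi_0+\frac\theta qt\Psi_1$, using either of two options:
\begin{itemize}
\item if no parent of $w$ is a wire, $t$ may be the variable of a new cell on $\pa(w)$ with $(F,R)=(f_w,\frac qp-1)$;
\item if no parent of $w$ is in a cell, we may put $t=z$ and make the parents free wires.
\end{itemize}
For noiseless $w$, read $\theta=p=q=1$.
\item \emph{Peeling a noisy wire in a cell}, when none of its parents is a wire. Replace $(F,R)$ by a random pair $(F',R')$
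with $R'\ge0$ such that, pointwise,
\begin{equation}\label{eq:fair}
\EE[F']=\EE_z[F],\qquad\EE[F'^2+R']\le\EE_z[F^2+R]\,.
\end{equation}
In the closed outcome $F',R'$ are functions of the remaining wires of the cell. In the open outcome the parents of $w$ join
the cell.
\end{enumerate}
\end{lemma}

\begin{proof}
For any one cell, $T=\psi+\psi'(F+\zeta\sqrt R)$, where $\psi,\psi'$ involve neither the wires of that cell nor its sign
$\zeta$. Hence
\begin{equation}\label{eq:mom}
\EE_\zeta[T]=\psi+\psi'F,\qquad\EE_\zeta[T^2]=\psi^2+2\psi\psi'F+\psi'^2(F^2+R)\,.
\end{equation}
This proves (i). It also proves (ii), where the new $F$ has mean $F$ and variance $bm^2h^2\le R$. In (iii) the joint law of
the old circuit is the mixture of the laws of the new ones.

For (iv) and (v), condition on all nodes earlier than $w$. This fixes $z$ and every other wire, while $Y_w$ has mean
$\theta z$ and second moment $1$. In (iv) the quantity substituted for $y_w$ has mean $\theta z$ and second moment at most
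$q\cdot\frac p{q^2}\cdot\frac qp=1$. Finally, (v) follows from~\eqref{eq:fair} and~\eqref{eq:mom}.
\end{proof}

We often use (v) with the \emph{standard substitution}
\begin{equation}\label{eq:std}
H^\xi\eqdef H_0+\frac{\xi z}{\theta}H_1,\quad\xi\sim\mathrm{Bern}(p),
\qquad\text{for which}\qquad \EE[H^\xi]=\EE_z[H],\quad\EE[(H^\xi)^2]=\EE_z[H^2]\,.
\end{equation}
Here $w$ is open when $\xi=1$. Peeling every wire at rate $p$ amounts to exploring the percolation cluster
in~\eqref{eq:pw}. Thinning is the ``Russian roulette'' of Monte Carlo methods~\cite{HH64}, and freezing is the classical
Doeblin decomposition of the BSC.

Each \emph{step} of our explorations is a sequence of fair changes that removes the last wire and adds only earlier nodes.
We stop when no wire is left, or when the last wire has $X$ as a parent. The second case is called a \emph{hit}. A step is
\emph{regular} if the last wire has exactly $k$ parents and none of them is a wire, and \emph{irregular} otherwise.

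To keep track of distance, fix $r>1$ and give each wire $w$ a \emph{weight} $a_w$, initially $1$. When $w$ opens, each
parent receives the weight $ra_w$. A parent that is already a wire takes the smaller of $ra_w$ and its old weight.

\begin{lemma}\label{lem:pot}
Suppose that for every $\phi$ there is such an exploration, together with a potential $\Phi\ge0$ whose expectation does not
increase in any step. Suppose also that, for some $\kappa>0$, initially $\Phi=\kappa|V|$, and between steps
$\Phi\ge\kappa a_w/4$ for every wire $w$. Then $\etaKL(P_{V|X})\le4|V|r^{1-d(V)}$.
\end{lemma}

\begin{proof}
The number of steps is at most the number of nodes. Each weight $a_w$ equals $r^\ell$, where $\ell$ is the length of some
path from $w$ to $V$. At a hit we therefore have $\Phi\ge\kappa r^{d(V)-1}/4$, so a hit has probability at most
$4|V|r^{1-d(V)}$. Let $\hat\phi(x)=\EE[T|X=x]$ in the final state. This function is constant if there is no hit. By
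fairness and Jensen's inequality it satisfies the moment conditions of Lemma~\ref{lem:est}.
\end{proof}

\section{Fan-in two and three}\label{sec:small}

For these fan-ins we open every wire slightly too often, and spend the saved variance on an input that has little
influence on its gate.

\begin{lemma}\label{lem:mark}
Let $k\in\{2,3\}$, and let $f:\{\pm1\}^k\to\{\pm1\}$ depend on all its variables. Then for some $u$, after $f$ is averaged
uniformly over $y_{u+1},\dots,y_k$, the coefficient of $y_u$ is everywhere at most $\frac12$ in absolute value.
\end{lemma}

\begin{proof}
For $u=1$ the coefficient is $\EE[y_1f]$. It is a multiple of $2^{1-k}$ and is not $\pm1$. So $u=1$ works unless $k=3$ and
$|\EE[y_1f]|=\frac34$. In that case $f$ differs from $y_1$, or from $-y_1$, at exactly one point. Its average over $y_3$
then differs from that function by $1$ at one point and agrees with it elsewhere, so $u=2$ works.
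\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $k=2,3$]
Let $r=1.0001$, take $\delta$ and $s$ from the table below, and put
\[
q=(1+s)p,\qquad\tau=(1-q)^{k-1},\qquad G=\frac{4s\tau}{\tau+4s}\,.
\]
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c}
$k$&$\delta$&$s$&$q$&$G$&$q(k-G)$&$qG+2G/\tau$\\ \hline
$2$&$0.143$&$0.03$&$0.52508988$&$0.095794\ldots$&$<0.99988$&$<0.46$\\
$3$&$0.211$&$0.015$&$0.33909526$&$0.052753\ldots$&$<0.99940$&$<0.26$
\end{tabular}
\end{center}
In both cases
\begin{equation}\label{eq:num}
rq(k-G)\le1,\qquad qG+2G/\tau\le q\,.
\end{equation}

Every cell is created as $(f_v,s)$ on the $k$ parents of a node $v$, and its $R$ is always a constant. Its wires have equal
weights. Listing them in topological order, we mark the wire $u$ given by Lemma~\ref{lem:mark}. If $j$ wires of the cell
are currently later than $u$, we put $R_*=R/(1-q)^j$ and define the \emph{bonus} of the cell as
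\[
qa_u(1-q)^j\frac{4R_*}{1+4R_*}\,.
\]
Let $\Phi$ be $q\sum_wa_w$, summed over all wires, minus the sum of the bonuses.

The rules below keep $R_*$ fixed during the life of a cell. Since $j\le k-1$, the bonus is at least $qa_uG$ at creation and
at most $qa_uG/\tau$ at all times. As $G/\tau\le\frac12$, the bounds on $\Phi$ in Lemma~\ref{lem:pot} hold with $\kappa=q$.
By~\eqref{eq:num}, a cell created by opening $w$ contributes at most $rq(k-G)a_w\le a_w$ to $\Phi$.

\emph{Regular steps.} If the last wire $w$ is free, peel it at rate $q$ with a new cell. This removes $qa_w$ from $\Phi$
and adds at most $qa_w$ on average.

If $w$ lies in a cell $c$ with data $(F,R)$, open it with a probability $q'$ specified below. When it opens, substitute
$t_c=F_0+\frac\theta{q'}tF_1$, free the other wires of $c$, and let $t$ be the variable of a new cell $(f_w,s)$. The moments
of $T$ are then those given by $F'=F_0+\frac\theta{q'}zF_1$ and $R'=s(\frac\theta{q'}F_1)^2$. When $w$ is closed, the cell
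becomes $(F_0,R_{\rm cl})$. Condition~\eqref{eq:fair} reduces to
\[
\Big(\frac q{q'}-1\Big)F_1^2+(1-q')R_{\rm cl}\le R\,.
\]
\begin{itemize}
\item If $w$ is unmarked, take $q'=q$ and $R_{\rm cl}=R/(1-q)$. The expected bonus of $c$ is unchanged, and the rest of the
calculation is as for a free wire.
\item If $w$ is marked, then $F_1^2\le\frac14$. Take $q'=q/(1+4R)$ and $R_{\rm cl}=0$, and release the cell if $w$ is
closed. The new cell adds at most $q'a_w$ on average, which equals $qa_w$ minus the old bonus.
\end{itemize}
In each case the expectation of $\Phi$ does not increase.

\emph{Irregular steps.} Release every cell that contains $w$ or a parent of $w$. Then peel $w$ at rate $q$ with $t=z$. If
$w$ had $k$ parents that were not yet wires, the sum $q\sum a_w$ would grow on average by $q(kqr-1)a_w\le q^2Gra_w$.
Relative to this, each missing parent saves $q^2ra_w$ on average, and each parent $w'$ that is already a wire saves
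$q^2\max(ra_w,a_{w'})$. By~\eqref{eq:num}, each such saving covers the growth, the bonus of the cell of $w$, and the bonus of
the cell of $w'$ if there is one. There is at least one saving, so the expectation of $\Phi$ does not increase.
Lemma~\ref{lem:pot} completes the proof.
\end{proof}

\section{Fan-in four and above}\label{sec:large}

For larger $k$ a gate need not have an input whose coefficient is uniformly small enough, and we argue differently. We open
the \emph{last} input of a gate slightly too often. The saved variance is exactly what is needed to undo this later, by
thinning the set $S$ of wires explored from that input. Unless the gate is a parity in this input, the input is irrelevant
for some values of the other inputs, and we extract a surplus from this fact.

The other inputs may come arbitrarily early in the topological order, so we cannot simply wait for them to be peeled.
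Instead, the potential rewards the fluctuations of $S$ while we wait. Once $S$ is large, it pays to freeze those inputs.

\subsection{Cells and the potential}

Put
\begin{equation}\label{eq:const}
\gamma=\frac{5^{-4k}}{4k},\quad \Lambda_*=4k^29^k,\quad \beta=\frac{\gamma}{600k^3\Lambda_*},\quad
g=6\beta^2,\quad L=\frac{4k}{\gamma\beta},\quad\epsilon=\frac g{6kL}\,.
\end{equation}
Let $r=1+\epsilon$, and choose $\delta<\frac12$ so that $kp=1+\epsilon$. Since $k\ge4$,
\begin{equation}\label{eq:basic}
\frac1k\le p\le\frac13,\qquad\delta\ge\frac{1-\epsilon}4\ge\frac15,\qquad kpr\le1+3\epsilon,\qquad
3\epsilon\le\frac{gp}{2L},\qquad\epsilon\le\beta\,.
\end{equation}

Each cell has a \emph{scale} $a$, the weight of the wire whose opening created it. All its wires have weight at least $a$.
A cell is in one of three stages. In \emph{stage 0} it is $(f_v,0)$ on the $k$ parents of a node $v$. In the other stages
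its wires are split as $J\sqcup S$, and
\[
F=A(y_J)+m(y_J)h(y_S),\qquad R=\sigma(y_J)h(y_S)^2,\qquad\sigma\ge0\,.
\]
Here $|J|\le2k-2$, and the wires of $J$ have weight at most $r^2a\le2a$. Moreover:
\begin{itemize}
\item in \emph{stage 1}, $m$ takes values in $\{0,\pm1\}$, is zero somewhere but not everywhere, and $\sigma=\beta m^2$;
\item in \emph{stage 2}, $m^2\le k$ and $\max\sigma\ge\beta\,5^{|J|-2k}$.
\end{itemize}
A cell in stage 1 or 2 also carries a multiplier $\Lambda\in[1,\Lambda_*]$, and has \emph{size}
\[
W\eqdef\frac pa\sum_{w\in S}a_w\,.
\]
Between steps we maintain $J\ne\emptyset$, $S\ne\emptyset$ and $W\le L$. In particular $W\ge p$.

The \emph{mass} of a wire $w$ is $a_w$ if it is noiseless, $pa_w/(1+\beta)$ if it lies in the set $S$ of a stage 1 cell, and
$pa_w$ otherwise. The \emph{bonus} of a cell is
\[
ga\quad\text{in stage 0},\qquad\qquad g\Lambda a\Big(W+\frac{W^2}L\Big)\quad\text{in stages 1 and 2}.
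\]
Let $\Phi$ be the total mass minus the total bonus. By~\eqref{eq:const}, between steps every bonus is at most
\begin{equation}\label{eq:bonus}
2g\Lambda_*La\le\frac a{12k^2}\le\frac{p^2a}{12}\,.
\end{equation}
This is less than half the mass of any wire of the cell. So $\Phi$ is at least half the total mass, and the bounds on
$\Phi$ in Lemma~\ref{lem:pot} hold with $\kappa=p$.

To \emph{dissolve} a cell means to thin it with parameter $\beta$ if it is in stage 1, and to release it otherwise.
Dissolving preserves the expected mass and forfeits the bonus. The next lemma shows when the bonus can be collected.

\begin{lemma}\label{lem:cash}
Consider a cell in stage 1 or 2 with $W\le2kL$. If $W>L$ or $J=\emptyset$, the cell can be eliminated by fair changes that
do not increase the expectation of $\Phi$.
\end{lemma}

\begin{proof}
Let $y^*$ be a zero of $m$ in stage 1, and a maximizer of $\sigma$ in stage 2. Freeze all wires of $J$. This adds mass at
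most $2|J|a$, which is at most $\gamma\beta Wa$ under either hypothesis.

With probability $\delta^{|J|}\ge5^{-2k}$ the wires of $J$ become the constants $y^*$. We may then substitute $y_J=y^*$ in
$A,m,\sigma$ without changing $T$. In stage 1, $F$ no longer depends on $S$, so we release the cell and delete $S$. In
stage 2 we have $\sigma(y^*)\ge bm(y^*)^2$ with $b=\beta5^{-2k}/k$. We thin with this parameter, which deletes $S$ with
probability at least $b/2$. For all other outcomes of the freezing we dissolve the cell. The wires of $J$ are kept as free
wires in every case.

In both stages the expected mass of $S$ falls by at least $2\gamma\beta Wa$. The forfeited bonus is at most
\[
g\Lambda_*(1+2k)Wa\le18k\beta^2\Lambda_*Wa\le\gamma\beta Wa\,.
\]
So the fall in mass covers both the bonus and the cost of freezing.
\end{proof}

This is the only use of freezing. Frozen wires stay free until they are peeled, and cells only acquire nodes that are not
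wires. Hence all wires in cells are noisy.

\subsection{Regular steps}

Let $w$ be the last wire. In each case we describe a fair change and check that the expectation of $\Phi$ does not
increase. In Cases 2--5 the parents of $w$ have expected mass $kpr$ times the mass of $w$. The resulting increase, which we
call the \emph{growth}, is at most $3\epsilon$ times the mass of $w$. A surviving cell keeps its scale.

\paragraph{Case 1: $w$ is free.}
Peel it at rate $p$, or at rate $1$ if it is noiseless, creating a stage 0 cell of scale $a_w$. This cell contributes
$(kpr-g)a_w\le a_w$ to $\Phi$. Its expected contribution is therefore at most the mass of $w$.

\paragraph{Case 2: $w$ lies in a stage 0 cell.}
Write $F=A+y_wm$, and let $J$ be the set of the other $k-1$ wires. Since $F$ is Boolean, $m\in\{0,\pm1\}$ and $|A|+|m|=1$.
The growth is at most $3\epsilon a\le ga$.

If $m$ has no zero, then $A=0$. Apply~\eqref{eq:std} to $F$ and release the cell. When $w$ is closed the new $F$ vanishes,
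and we delete $J$. This saves at least $(1-p)pa\ge2ga$ on average, which covers the growth and the old bonus.

Otherwise open $w$ with probability $q=(1+\beta)p$. If it is closed, put $F'=A$, $R'=0$ and release the cell. If it is
open, pass to stage 1 with
\[
S=\pa(w),\qquad h=\frac\theta qf_w,\qquad\sigma=\beta m^2,\qquad\Lambda=2k\,.
\]
Note that $m\not\equiv0$, because $F$ depends on $y_w$. Condition~\eqref{eq:fair} holds with equality, since
$q(1+\beta)(\theta/q)^2=1$. The factor $1+\beta$ in $q$ cancels against the one in the mass of $S$. The new size is
$W=kpr^2\in[1,2]$, so the expected bonus is at least $2kq\cdot ga\ge2ga$. Its increase covers the growth.

\paragraph{Case 3: $w\in S$.}
Replace $h$ by $h^\xi$ in both $F$ and $R$. If $w$ opens, its parents join $S$. This is fair by~\eqref{eq:std}. Put
$\omega=pa_w/a\in[p,W]$. The new size is
\[
W'=W-\omega+\xi kr\omega\le2kL\,.
\]
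It satisfies $\EE[W']\ge W$ and $\mathrm{Var}(W')=p(1-p)(kr\omega)^2\ge\omega^2$. By~\eqref{eq:basic}, the expected bonus
therefore increases by at least
\[
\frac{ga\omega^2}L\ge\frac{gp}L\,\omega a\ge3\epsilon\,\omega a\,,
\]
which covers the growth.

\medskip
In the two remaining cases $w\in J$, and the growth is at most $3\epsilon a\le gWa/2$. In both of them the expected bonus
will at least double, and hence increase by at least $gWa$.

\paragraph{Case 4: $w\in J$, and either the stage is 2 or $m$ does not depend on $y_w$.}
Replace $A,m$ by $A^\xi,m^\xi$. In stage 1 keep $\sigma$, which does not involve $y_w$. In stage 2 replace $\sigma$ by
$\frac15\max_{y_w}\sigma$ if $w$ is closed, and by $0$ if it is open. This is fair because
$\EE_z[\sigma]\ge\delta\max_{y_w}\sigma$.

If $w$ is open, add its parents to $J$ and dissolve the cell at once. If $w$ is closed, the conditions of the stage still
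hold, and we triple $\Lambda$. The expected bonus is multiplied by $3(1-p)\ge2$.

\paragraph{Case 5: $w\in J$, the stage is 1, and $m$ depends on $y_w$.}
This is where the surplus arises. Choose values $y^\circ$ on $J\setminus\{w\}$ at which the two values of $m$ differ, and a
sign $z^\circ$ such that $m\ne0$ at $y^\circ$ when $y_w=z^\circ$. Since $f_w$ is not constant, we can extend $y^\circ$ to
$J'=(J\setminus\{w\})\cup\pa(w)$ so that $f_w=z^\circ$.

Replace $A,m$ by $A^\xi,m^\xi$, and replace $\sigma$ by
\[
\sigma'=\begin{cases}b\,m_0^2,&w\text{ closed},\\[2pt]
\frac\beta4\mathbf 1\{y_{J'}=y^\circ\},&w\text{ open},\end{cases}
\qquad\text{where } b=\frac{(1-\epsilon)\beta}{1-p}\,.
\]
By~\eqref{eq:std}, condition~\eqref{eq:fair} follows from
\begin{equation}\label{eq:key}
(1-\epsilon)m_0^2+\frac p4\mathbf 1\{y_{J'}=y^\circ\}\le\EE_z[m^2]\,.
\end{equation}
At $y^\circ$ we have $m_0^2\le\frac14$ and $\EE_z[m^2]\ge1-\delta\ge\frac12$, so~\eqref{eq:key} holds. At any other point,
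consider the two values of $m$ as $y_w$ varies. If both vanish, then $m_0=0$. If neither vanishes, then
$\EE_z[m^2]=1\ge m_0^2$. If exactly one vanishes, then $m_0^2=\frac14$ and $\EE_z[m^2]\ge\delta\ge\frac{1-\epsilon}4$. This
last inequality is the reason for assuming $k\ge4$.

If $w$ is closed, thin the cell with parameter $b$. If $w$ is open, pass to stage 2 with the set $J'$ and multiply
$\Lambda$ by $2k$. The conditions of stage 2 hold because $|m^\xi|\le1/\theta\le\sqrt k$ and $|J'|\le2k-2$.

The expected bonus is multiplied by $2kp\ge2$. The mass of $S$ was $Wa/(1+\beta)$, and its new expectation is $Wa$ times
\[
p+\frac{1-p}{1+b}\le1-(1-\epsilon)\beta+2\beta^2\le\frac1{1+\beta}+3\beta^2=\frac1{1+\beta}+\frac g2\,.
\]
Including the growth, the expected mass rises by at most $gWa$, and the increase in the bonus covers this.

\paragraph{End of the step.}
If the cell now has $S=\emptyset$, its bonus is zero and we release it. Otherwise, if $W>L$ or $J=\emptyset$, we apply
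Lemma~\ref{lem:cash}. During the life of a cell, $\Lambda$ receives the factor $2k$ at most twice and the factor $3$ at most
$2k$ times. Hence $\Lambda\le\Lambda_*$, and all the conditions on cells are maintained.

\subsection{Irregular steps and conclusion}

Dissolve every cell that contains the last wire $w$ or one of its parents. If $w$ has not been deleted, peel it with $t=z$,
at rate $p$ if it is noisy and at rate $1$ otherwise. In particular, the weight of a wire never changes while it is in a
cell.

If $w$ had $k$ parents that were not yet wires, the expected mass would rise by at most $3\epsilon a_w\le p^2a_w/12$. We
compare with this situation. Suppose that a parent $w'$ is a wire at the start of the step. With probability at least
$p/(1+\beta)^2\ge p/4$, both $w$ and $w'$ survive the dissolving and $w$ opens. No new wire is then created for $w'$, and
its weight becomes $\min(a_{w'},ra_w)$. This saves mass at least
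\[
pra_w+p\,(a_{w'}-ra_w)^+\ge p\max(a_w,a_{w'})\,.
\]
So each such parent saves at least $\frac{p^2}4\max(a_w,a_{w'})$ on average. In the same way, each missing parent saves at
least $\frac{p^2}4a_w$.

By~\eqref{eq:bonus}, each saving covers the rise $p^2a_w/12$, the bonus of the cell of $w$, and the bonus of the cell of
$w'$ if there is one. An irregular step has at least one saving. Thus the expectation of $\Phi$ does not increase in any
step, and Lemma~\ref{lem:pot} proves Theorem~\ref{th:main} for $k\ge4$.\qed

\section{The Bhattacharyya coefficient in binary networks}\label{sec:bhat}

Theorem~\ref{th:main} concerns long distances near the threshold. We end with a strengthening of~\eqref{eq:pw} that holds
at all distances and noise levels. Let $B(P,Q)\eqdef\sum_y\sqrt{P(y)Q(y)}$.

\begin{theorem}\label{th:bhat}
Consider a Bayesian network whose non-source nodes are binary, with arbitrary kernels. For all source laws $P_X,Q_X$ and
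every set $V$ of nodes,
\begin{equation}\label{eq:bhat}
1-B^2(P_V,Q_V)\le\perc(V)\,\big(1-B^2(P_X,Q_X)\big)\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta(P,Q)$ be the contraction coefficient of the binary-input channel with rows $P$ and $Q$.
By~\cite[Appendix B]{PW17},
\[
\eta(P,Q)=1-\inf_{0<\lambda<1}\sum_y\frac{P(y)Q(y)}{\lambda P(y)+(1-\lambda)Q(y)}\le1-B^2(P,Q)\,,
\]
where the inequality is Cauchy--Schwarz. On a two-point alphabet it is an equality. Indeed, this is clear if $B=0$, and
otherwise the distribution proportional to $\sqrt{PQ}$ lies on the closed segment from $P$ to $Q$. Contraction
coefficients are submultiplicative, so every binary-output channel $K$ satisfies
\begin{equation}\label{eq:one}
1-B^2(K\circ P,K\circ Q)=\eta(K\circ P,K\circ Q)\le\etaKL(K)\big(1-B^2(P,Q)\big)\,.
\end{equation}

We now follow the induction of~\cite{PW17}. Write $B(V)=B(P_V,Q_V)$, and let $w$ be a non-source node later than all nodes
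of $V$. Put $c(y)=\sqrt{P_V(y)Q_V(y)}$. When $c(y)>0$, let $b(y)$ be the Bhattacharyya coefficient of the two conditional
laws of $Y_{\pa(w)}$ given $Y_V=y$. By~\eqref{eq:one} and the triangle inequality in $\mathbb R^2$,
\[
B(V\cup\{w\})\ge\sum_yc(y)\sqrt{1-\eta_w+\eta_wb(y)^2}\ge\sqrt{(1-\eta_w)B^2(V)+\eta_wB^2(V\cup\pa(w))}\,.
\]
On the other hand, conditioning on whether $w$ is kept gives
\[
\perc(V\cup\{w\})=(1-\eta_w)\perc(V)+\eta_w\perc(V\cup\pa(w))\,.
\]
Inequality~\eqref{eq:bhat} is an equality for $V=\emptyset$ and $V=\{X\}$. Induction on the last node of the set proves it
in general.
\end{proof}

For $P\ll Q$ we have $1-B^2(Q+t(P-Q),Q)=\frac{t^2}4\chi^2(P\|Q)+o(t^2)$ as $t\to0$. Hence~\eqref{eq:bhat}
implies~\eqref{eq:pw} for these networks. For two distinct source values it gives $B\ge\sqrt{1-\perc(V)}$. In comparison,
\eqref{eq:pw} and the bound $1-B(P,Q)\le\eta(P,Q)$ of~\cite[Appendix B]{PW17} give $B\ge1-\perc(V)$.

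\paragraph{Evaluation for the BSC}
Let $X$ be a bit, and let $P_X,Q_X$ be the two point masses. For $n$ copies of $\BSC(\delta)$ in series, both sides
of~\eqref{eq:bhat} equal $(1-2\delta)^{2n}$. For $n$ copies in parallel, both equal $1-(4\delta(1-\delta))^n$. Thus
\eqref{eq:bhat} avoids the factor of two that, as noted in~\cite[Section 3]{PW17}, inequality~\eqref{eq:pw} loses in the
exponent for parallel channels.

\end{document}
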